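# Estimation of the inverse scatter matrix under Efron-Morris type losses when the mixing distribution is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of a $p\times p$ inverse scatter matrix $\Sigma^{-1}$ under the losses $\mathrm{tr}\{(\hat\Sigma^{-1}-\Sigma^{-1})^2S^k\}$, $k=0,1,2,\dots$, where $S$ has $n$ degrees of freedom and rank $m=\min(n,p)$. The usual estimators $aS^+$ are assumed to have finite risk. For scale mixtures of Wishart matrices, Boukehil, Fourdrinier, Mezoued and Strawderman improved on $aS^+$ for certain pairs $(k,a)$, using moments of the mixing distribution. We show that, if $m\ge2$ and $m>2|k-2|$, every $aS^+$ is improved by an explicit estimator which uses no information on the mixing distribution. The improvement holds under matrix-valued mixing, and so covers independent samples from any scale mixture of normals. For jointly elliptical samples, which include scale mixtures of Wishart matrices, the condition $m(m-1)>2|k-2|$ suffices. When $k\le4$ and $n\ge p$, it is also necessary for an improvement valid under all mixing distributions. For a known jointly elliptical distribution, $aS^+$ is inadmissible for all $k$ and $a$ whenever $m\ge2$.

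*AMS subject classifications:* 62H12, 62C15, 62F10.

*Key words and phrases:* Elliptically symmetric distributions, Moore-Penrose inverse, precision matrix, robust domination, scale mixtures of normals, Stein-Haff type identity.

## 1 Introduction

Multiples of the inverse of a Wishart matrix $S$ are known to be poor estimators of the precision matrix. Efron and Morris [8], Haff [11], Dey [6] and Kubokawa [13] constructed better ones when $S$ is invertible. Kubokawa and Srivastava [15] and Chételat and Wells [5] did so in singular normal models, where the Moore-Penrose inverse $S^+$ replaces $S^{-1}$.

Beyond normality, exact results have concerned samples that are jointly elliptical. For the scatter matrix itself, Kubokawa and Srivastava [14] showed that normal theory improvements persist in such models; see also Haddouche et al. [10]. The inverse scatter matrix was treated by Fourdrinier et al. [9] and Sarr [18]. The observations in these models are dependent unless they are normal. For independent non-normal observations, the results we know of concern oracle or asymptotic optimality, as in Ollila and Raninen [17] and Bodnar et al. [2].

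The work closest to ours is that of Boukehil, Fourdrinier, Mezoued and Strawderman [3]. They consider the model
$$S\mid V\sim\mathcal W_p(n,V\Sigma),\qquad V\sim\mathcal H, \tag{1.1}$$
the reference estimators $aS^+$ with $a>0$, and the losses
$$L_k(\Sigma^{-1},\hat\Sigma^{-1})=\mathrm{tr}\{(\hat\Sigma^{-1}-\Sigma^{-1})^2S^k\},\qquad k=0,1,2,\dots \tag{1.2}$$
Their main theorem expresses the risk difference through the moments $\mu_j=E[V^j]$, and thereby carries improvements from the Wishart model over to (1.1). The resulting estimators depend on $\mu_{k-1}/\mu_{k-2}$. They improve on the best multiple of $S^+$ for $k=1,2$. For $k=3$ no improvement on the best multiple is obtained, and for $k=0$ and $k\ge4$ the results cover restricted ranges of $a$.

We work in the larger model
$$S=X^\top X,\qquad X=A^{1/2}Z\,\Sigma^{1/2}. \tag{1.3}$$
Here the $n\times p$ matrix $Z$ is spherically distributed in $\mathbb R^{np}$ with $P(Z=0)=0$, and $A$ is a random positive definite $n\times n$ matrix independent of $Z$. We call the case $A=I_n$ the *elliptical model*; it contains (1.1). If $Z$ is standard normal and $A$ is diagonal with independent entries, the rows of $X$ are independent scale mixtures of normals, for example a multivariate $t$ sample. A nondiagonal $A$ allows arbitrary correlation between the observations.

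Throughout, we write
$$m=n\wedge p,\qquad N=n\vee p,\qquad \kappa=k-2,\qquad s=|\kappa|,\qquad \nu=np+2\kappa .$$
Almost surely $S=\sum_{i=1}^m l_ih_ih_i^\top$, with $l_1>\dots>l_m>0$ and orthonormal $h_i$. We always assume
$$N-m+1+2\kappa>0\qquad\text{and}\qquad E\sum_{i=1}^m\big(l_i^{k-2}+l_i^k\big)<\infty. \tag{F}$$
The second condition does not depend on $\Sigma$ and says that all the estimators $aS^+$ have finite risk. The first is what the second reduces to in the Wishart case; it implies $\nu>0$. An estimator *improves* on another if its risk is strictly smaller at every $\Sigma$.

Under (F) we prove the following, for every $a>0$.

1. If $m\ge2$ and $m>2|k-2|$, one explicit estimator improves on $aS^+$ simultaneously for all distributions (1.3). This is our main result, Theorem 4.1.
2. If $m(m-1)>2|k-2|$, one explicit estimator does so for all distributions in the elliptical model (Theorem 4.2). For $k\le4$ and $n\ge p$ this condition is necessary, even within (1.1) (Corollary 4.1).
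3. For each fixed distribution in the elliptical model, $aS^+$ is inadmissible whenever $m\ge2$ (Proposition 3.1). This includes the pairs $(k,a)$ left out in [3].

Section 2 gives the risk difference under (1.3) and two inequalities which control the effect of $A$. Section 3 examines the reference estimators. The improvements that are free of the mixing distribution are in Section 4. Section 5 contains examples and a comparison with the estimators of [3], and Section 6 lists what remains open. The longer proofs are in the Appendix.

## 2 The risk difference under matrix mixing

We consider estimators
$$\hat\Sigma^{-1}_{a,v}=aS^++\sum_{i=1}^m v_i(l)\,l_i^{1-k}h_ih_i^\top. \tag{2.1}$$
Write $\partial_i=\partial/\partial l_i$. We call $v=(v_1,\dots,v_m)$ *regular* if it is $C^1$ on $\{l_1>\dots>l_m>0\}$, homogeneous of degree $\kappa$, and satisfies $|v_i|+|l_i\partial_iv_i|\le Kl_i^\kappa$ for all $i$. Here and below $K$ denotes a finite constant which may change from line to line. In the terminology of [3], these corrections are orthogonally invariant with order of homogeneity $-2$. Set
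$$D_i(v)=(N-m+1)v_i+2l_i\partial_iv_i+\sum_{j\ne i}\frac{l_iv_i-l_jv_j}{l_i-l_j}. \tag{2.2}$$

Let $X=\sum_i\sqrt{l_i}\,u_ih_i^\top$ be the singular value decomposition, let $U=(u_1,\dots,u_m)$, and let $R^2=\mathrm{tr}\,Z^\top Z$. Define
$$\alpha_i=\big[(U^\top A^{-1}U)^{-1}\big]_{ii}>0,\qquad \rho=\frac{E[R^{2\kappa+2}]}{\nu\,E[R^{2\kappa}]} .$$
Since $R$ is independent of $(Z/R,A)$, condition (F) makes $E[R^{2\kappa}]$ and $E[R^{2k}]$ finite, so $0<\rho<\infty$. In the elliptical model $\alpha_i=1$. For (1.1), viewed as an elliptical model, $\rho=\mu_{k-1}/\mu_{k-2}$.

The next lemma extends the identity of Stein [19] and Haff [12]. The $D_i(v)$ come from a matrix-valued divergence, a device used by Matsuda and Strawderman [16] for normal mean matrices.

**Lemma 2.1 (Stein-Haff type identity).** *Under (1.3) and (F), for regular $v$,*
$$E\Big[\sum_i v_il_i\,h_i^\top\Sigma^{-1}h_i\;\Big|\;A\Big]=\rho\,E\Big[\sum_i\alpha_iD_i(v)\;\Big|\;A\Big].$$

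**Theorem 2.1.** *Under (1.3) and (F), for regular $v$, the estimator (2.1) has finite risk. Its risk minus that of $aS^+$ is*
$$\Delta=E\Big[\sum_i\big(v_i^2l_i^{-\kappa}+2av_i\big)\Big]-2\rho\,E\Big\{E\Big[\sum_i\alpha_iD_i(v)\;\Big|\;A\Big]\Big\}. \tag{2.3}$$

*Proof.* Expanding (1.2), the difference in loss is
$$\sum_i\big(v_i^2l_i^{-\kappa}+2av_i-2v_il_i\,h_i^\top\Sigma^{-1}h_i\big).$$
Its absolute value is at most $K\sum_i(l_i^{k-2}+l_i^{k-1})$, which is integrable by (F). Apply Lemma 2.1 to the last term. $\square$

Put $q_i=n+p+1-2i=N+m+1-2i$, so that $\sum_iq_i=np$.

**Corollary 2.1.** *In the elliptical model, under (F), if $v$ is regular and $v_1\ge\dots\ge v_m$, then*
$$\Delta\le E\sum_i\big\{v_i^2l_i^{-\kappa}+2av_i-2\rho\,(q_iv_i+2l_i\partial_iv_i)\big\}. \tag{2.4}$$

*Proof.* For $i<j$,
$$\frac{l_iv_i-l_jv_j}{l_i-l_j}=v_i+l_j\,\frac{v_i-v_j}{l_i-l_j}\ge v_i. \tag{2.5}$$
Summing (2.2) gives $\sum_iD_i(v)\ge\sum_i(q_iv_i+2l_i\partial_iv_i)$. $\square$

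For general $A$ the weights $\alpha_i$ are unobserved, and we compare them on average. Let $\sigma=1$ if $k\le2$ and $\sigma=-1$ if $k\ge3$, so that $\kappa=-\sigma s$. Put
$$T=\sum_il_i^\sigma,\qquad \theta_i=l_i^\sigma/T .$$
Thus $T$ is $\mathrm{tr}\,S$ or $\mathrm{tr}\,S^+$.

**Lemma 2.2.** *Assume (1.3) and (F).*

*(i) If $2s\le m$, then $\sigma\,E\big[T^{-s}\sum_i\alpha_i(m\theta_i-1)\mid A\big]\ge0$.*

*(ii) For $1\le j\le m$, $\;E\big[\sum_{i\le j}\alpha_i-\frac jm\sum_{i\le m}\alpha_i\mid A\big]\ge0$.*

Both lemmas are proved in the Appendix.

## 3 Reference estimators $aS^+$

When $\rho$ is known, it is enough to change the two extreme eigenvalues of $aS^+$. Let
$$\overline a=\rho(N+m-1+2\kappa),\qquad \underline a=\rho(N-m+1+2\kappa).$$

**Proposition 3.1.** *In the elliptical model, assume (F) and $m\ge2$. For $a>0$, put $c_1=\max(\overline a-a,0)$ and $c_2=\max(a-\underline a,0)$. Then*
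$$aS^++\frac{c_1}{l_1}h_1h_1^\top-\frac{c_2}{l_m}h_mh_m^\top$$
*improves on $aS^+$, with $\Delta\le-c_1^2E[l_1^\kappa]-c_2^2E[l_m^\kappa]<0$.*

*Proof.* Take $v_1=c_1l_1^\kappa$, $v_m=-c_2l_m^\kappa$, and $v_i=0$ otherwise. The integrand in (2.4) is
$$c_1(c_1+2a-2\overline a)\,l_1^\kappa+c_2(c_2-2a+2\underline a)\,l_m^\kappa=-c_1^2l_1^\kappa-c_2^2l_m^\kappa .$$
Since $\underline a<\overline a$, at least one of $c_1,c_2$ is positive. $\square$

For $k=3$, the best constant found in [3, Proposition 3.1] is $a^*=\rho(n+p+1)=\overline a$. Its risk is therefore reduced by at least $4\rho^2(m-1)^2E[l_m]$.

In low dimension, some information on the mixing distribution is indispensable.

**Theorem 3.1.** *Let $n\ge p$, $n-p+1+2\kappa>0$ and $a>0$. Suppose that $p=1$, or that $p=2$ and $k\in\{0,1,3,4\}$. Let $\delta(S)$ be any estimator with values in the symmetric matrices. If, under (1.1), its risk is at most that of $aS^{-1}$ for every $\Sigma$ and every one-point distribution $\mathcal H$ on $(0,\infty)$, then $\delta(S)=aS^{-1}$ almost everywhere.*

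No smoothness or invariance is required of $\delta$. The proof is in the Appendix.

## 4 Improved estimators

The constant $\rho$ in (2.3) can take any positive value. We therefore choose $v$ so that each of the two terms in (2.3) is nonpositive on its own.

**Theorem 4.1.** *Let $m\ge2$ and $m>2s$, and put*
$$\gamma=\frac{(m-1)(m-2s)}{\nu},\qquad \eta=\frac{1+\sigma\gamma}{m},\qquad \delta_k(S)=\sum_{i=1}^m\frac{1+\sigma\gamma\,\theta_i^s(\theta_i-\eta)}{l_i}\,h_ih_i^\top. \tag{4.1}$$
*Then $\delta_k(S)$ is positive semidefinite of rank $m$. For every $a>0$ and every distribution (1.3) satisfying (F), the estimator $a\,\delta_k(S)$ improves on $aS^+$, and*
$$\Delta\le-a^2\gamma^2\,E[T^{-s}].$$

*Proof.* We have $0<(m-1)(m-2s)<m^2-2s\le\nu$. Hence $0<\gamma<1$ and $0<\eta<2/m\le1$, so the numerators in (4.1) are positive.

The estimator $a\delta_k$ is (2.1) with $v=a\gamma w$, where
$$w_i=\sigma T^{-s}(\theta_i-\eta).$$
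This is regular, because $T^{-s}\le l_i^\kappa$ and $l_i\partial_iT=\sigma\theta_iT$.

*The first term of (2.3).* Since $T^{-s}l_i^{-\kappa}=\theta_i^s$ and $\sum_iw_i=-\gamma T^{-s}$, its integrand is
$$a^2\gamma^2T^{-s}\Big\{\sum_i\theta_i^s(\theta_i-\eta)^2-2\Big\}.$$
This is at most $-a^2\gamma^2T^{-s}$, because
$$\sum_i\theta_i^s(\theta_i-\eta)^2\le\sum_i\theta_i^2-\eta(2-m\eta)\le1 .$$

*The second term of (2.3).* From (2.2), for the vectors with components $T^{-s}$ and $T^{-s}\theta_i$ respectively,
$$D_i(T^{-s}\mathbf 1)=T^{-s}(N+2\kappa\theta_i),$$
$$D_i(T^{-s}\theta)=T^{-s}\times\begin{cases}1+(N+1)\theta_i-2(s+1)\theta_i^2,&\sigma=1,\\ (N-m-1)\theta_i+2(s+1)\theta_i^2,&\sigma=-1.\end{cases}$$
Using $\theta_i^2\le\theta_i$, we get $D_i(w)\ge T^{-s}(b_0+\sigma b_1\theta_i)$, where
$$(b_0,b_1)=\begin{cases}(1-\eta N,\;\;N-1-2s+2s\eta),&\sigma=1,\\ (\eta N,\;\;N-m+1+2s-2s\eta),&\sigma=-1.\end{cases}$$
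In both cases $b_1\ge0$, as $N\ge m\ge2s+1$ and $0<\eta<1$. By (4.1),
$$\eta\nu=\begin{cases}N+m-1-2s,&\sigma=1,\\ N-m+1+2s,&\sigma=-1,\end{cases}$$
and this says that $mb_0+\sigma b_1=0$. Therefore
$$D_i(w)\ge\frac{b_1}{m}\,\sigma T^{-s}(m\theta_i-1).$$
Multiply by $\alpha_i>0$ and sum. Lemma 2.2(i) gives $E[\sum_i\alpha_iD_i(w)\mid A]\ge0$, and the result follows from (2.3). $\square$

For $k=0$ (with $m\ge5$) and $k=1$ (with $m\ge3$), the estimators are
$$\delta_0=S^++\gamma\Big\{\frac{S^2}{(\mathrm{tr}\,S)^3}-\eta\,\frac{S}{(\mathrm{tr}\,S)^2}\Big\},\qquad \delta_1=S^++\gamma\Big\{\frac{S}{(\mathrm{tr}\,S)^2}-\eta\,\frac{SS^+}{\mathrm{tr}\,S}\Big\}.$$

In the elliptical model a weaker condition on $m$ suffices. Put
$$\tau=\Big(\sum_il_i^{-\kappa}\Big)^{-1},\qquad \pi_i=\tau\,l_i^{-\kappa}.$$
Then $\sum_i\pi_i=1$, $\tau\le l_i^\kappa$ and $l_i\partial_i\tau=\kappa\tau\pi_i$.

**Theorem 4.2.** *Let $w_1\ge\dots\ge w_m$ be constants with sum zero such that*
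$$\beta=\frac1\nu\Big\{\sum_i(m+1-2i)w_i+2\min_i(\kappa w_i)\Big\}>0,$$
*and let $M\ge\max_i|w_i-\beta|$. For every $a>0$ and every distribution in the elliptical model satisfying (F), the estimator*
$$a\sum_{i=1}^m\frac{1+m\beta M^{-2}\,\pi_i(w_i-\beta)}{l_i}\,h_ih_i^\top \tag{4.2}$$
*improves on $aS^+$, with $\Delta\le-(am\beta/M)^2E[\tau]$. If $m(m-1)>2s$, such constants exist and can be chosen so that (4.2) is positive semidefinite.*

*Proof.* The estimator is (2.1) with $v_i=ac\,\tau(w_i-\beta)$ and $c=m\beta/M^2$. This $v$ is regular and nonincreasing in $i$. We have
$$\sum_i(q_iv_i+2l_i\partial_iv_i)=ac\,\tau\Big\{\sum_i(m+1-2i)w_i+2\kappa\sum_i\pi_iw_i-\beta\nu\Big\}\ge0$$
and
$$\sum_i(v_i^2l_i^{-\kappa}+2av_i)=a^2\tau\Big\{c^2\sum_i\pi_i(w_i-\beta)^2-2cm\beta\Big\}\le-(am\beta/M)^2\,\tau .$$
Corollary 2.1 gives the bound.

For the last assertion, take $w_i=1_{\{i=1\}}-1/m$ if $\kappa\ge0$, and $w_i=1/m-1_{\{i=m\}}$ if $\kappa<0$. Then $m\beta=\{m(m-1)-2s\}/\nu\in(0,1)$. We may take $M=1$, and the numerators in (4.2) are positive. $\square$

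**Corollary 4.1.** *Let $0\le k\le4$, $n\ge p$, $n-p+1+2\kappa>0$ and $a>0$. There is an estimator improving on $aS^{-1}$ simultaneously for all mixtures (1.1) satisfying (F) if and only if $p(p-1)>2|k-2|$. For $k=1,2,3$, the same equivalence holds with (1.3) in place of (1.1).*

*Proof.* For $k\le4$, the inequality fails exactly in the cases covered by Theorem 3.1. When it holds, Theorem 4.2 applies. For $k=1,2,3$ it is equivalent to the hypothesis of Theorem 4.1. $\square$

**Comment.** When the mixing distribution is unrestricted, $\Sigma$ is identified only up to a scalar. Theorems 4.1 and 4.2 hold under every convention for fixing that scalar, whether by a mean, a median or otherwise. The necessity in Corollary 4.1 concerns the unrestricted class.

## 5 Examples

The gain guaranteed by Theorem 4.1 can be small. We first show that substantial gains are also possible without knowing the mixing distribution, and then turn to the estimators of [3].

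### 5.1 Stein type estimators

The weights $q_i$ are those of Stein [19] and Dey and Srinivasan [7] for the normal covariance matrix. Suitably normalized, they give an improvement throughout (1.3) when $k=2$.

**Proposition 5.1.** *Let $k=2$, $m\ge2$ and $\zeta=3N/(3N^2+m^2-1)$. Under (1.3) and (F), for every $a>0$, the estimator $a\zeta\sum_iq_il_i^{-1}h_ih_i^\top$ improves on $aS^+$, with*
$$\Delta\le-\frac{a^2m(m^2-1)}{3N^2+m^2-1}.$$

*Proof.* Here $v=ad$ with $d_i=\zeta q_i-1$, and $\zeta=\sum_iq_i/\sum_iq_i^2$. The first term of (2.3) equals $a^2(\zeta^2\sum_iq_i^2-m)$, which is the stated bound.

By (2.5), $D_i(d)\ge e_i:=(N-i+1)d_i+\sum_{j<i}d_j$. Moreover,
$$e_i-e_{i+1}=(N-i)(d_i-d_{i+1})\ge0,\qquad \sum_ie_i=\sum_iq_id_i=0 .$$
Summation by parts gives
$$\sum_i\alpha_ie_i=\sum_{j<m}(e_j-e_{j+1})\Big(\sum_{i\le j}\alpha_i-\frac jm\sum_{i\le m}\alpha_i\Big).$$
By Lemma 2.2(ii), the second term of (2.3) is nonpositive. $\square$

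In the Wishart case with $n\ge p$ and $\Sigma=I_p$, the best multiple $nS^{-1}$ has risk $np(p+1)$. The relative reduction is then at least $n(p-1)/(3n^2+p^2-1)$, which tends to $1/4$ as $p\to\infty$ with $p/n\to1$.

For general $k$ and $m(m+1)>6s$, Theorem 4.2 applies with
$$w_i=\frac{m+1-2i}{m-1},\qquad \beta=\frac{m(m+1)/3-2s}{\nu},\qquad M=1+\beta .$$
Any negative eigenvalues of this estimator can be replaced by zero without increasing the loss. Consider again the Wishart case with $\Sigma=I_p$, and let $p/n\to y\in(0,1)$ and $a/n\to1$. We use the standard bound $E\,\mathrm{tr}\,S^j=O(n^{j+1})$, valid for each fixed integer $j$. The risk of $aS^{-1}$ is at most $a^2E\,\mathrm{tr}\,S^\kappa+E\,\mathrm{tr}\,S^k=O(n^{k+1})$. Also $\beta\to y/3$ and $E[\tau]\ge1/E\,\mathrm{tr}\,S^{-\kappa}\ge n^{\kappa-1}/K$. The gain is thus at least $n^{k+1}/K$, a nonvanishing fraction of the risk.

### 5.2 Haff and Dey type estimators

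The examples in [3] are
$$aS^++c\,\frac{SS^+}{\mathrm{tr}\,S}\qquad\text{and}\qquad aS^++c\,\frac{S}{\mathrm{tr}\,S^2},\qquad c>0. \tag{5.1}$$
Both have the form (2.1) with all $v_i>0$, so the first term of (2.3) is positive. Let $\mathcal H$ be concentrated at $V$, and let $V\to0$ with $V\Sigma$ fixed. Then $\rho=V\to0$ and $\Delta$ becomes positive. Hence no estimator (5.1) improves on $aS^+$ for all $\mathcal H$.

For known $\rho$, these estimators can in general be improved further. We adapt the idea of adding a scalar shrinkage term, due to Efron and Morris [8] and developed by Tsukuma and Kubokawa [20].

**Proposition 5.2.** *In the elliptical model, under (F), let $\delta$ be a symmetric estimator with finite risk such that $\delta(tS)=\delta(S)/t$ for $t>0$. Put $\psi=\rho\nu-\mathrm{tr}\{\delta S\}$. Then the risk of $\delta+\tau\psi\sum_il_i^{1-k}h_ih_i^\top$ equals that of $\delta$ minus $E[\tau\psi^2]$.*

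*Proof.* As $\mathrm{tr}\{\Sigma^{-1}S\}=R^2$, the difference in loss is
$$\tau\psi^2+2\tau\psi\,(\mathrm{tr}\{\delta S\}-R^2)=-\tau\psi^2+2\tau\psi\,(\rho\nu-R^2).$$
Each term is integrable, because $E[\tau]<\infty$ and, by the Cauchy-Schwarz inequality, $\tau(\mathrm{tr}\,BS)^2\le\mathrm{tr}\,B^2S^k$ for symmetric $B$. Now $\tau\psi$ is $R^{2\kappa}$ times a function of $Z/R$, and $E[R^{2\kappa}(\rho\nu-R^2)]=0$. So the last term has mean zero. $\square$

For both estimators (5.1), $\psi=\rho\nu-ma-c$. They are therefore inadmissible unless $ma+c=\rho\nu$. For $m\ge2$, this equality fails for all the estimators proposed in [3, Propositions 5.1 and 5.2] when $k=2$, where $a=\rho N$, and when $k\ge4$, where $a=\rho(n+p+\kappa)$. Indeed, $ma\ge\rho\nu$ in both cases.

## 6 Concluding remarks

Under (F) and an explicit lower bound on the rank, $aS^+$ can be improved without knowing the mixing distribution or the correlation between observations in (1.3). We have shown the lower bounds to be necessary only in the cases of Corollary 4.1. We do not know whether $m(m-1)>2|k-2|$ is necessary for $k\ge5$ or for singular $S$. For $k\notin\{1,2,3\}$, we also do not know whether matrix mixing requires a stronger condition than scalar mixing. Finally, the improved estimators are not claimed to be admissible.

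## Appendix

### A.1 A reduction

Lemmas 2.1 and 2.2 concern conditional expectations, given $A$, of homogeneous functions of $Z$. Each factors into a moment of $R$ times an integral over the unit sphere. In Lemma 2.1 the two moments are $E[R^{2\kappa+2}]$ and $E[R^{2\kappa}]$, whose ratio is $\rho\nu$, and $\rho=1$ for standard normal $Z$. It thus suffices to prove both lemmas for fixed $A$ and standard normal $Z$. We assume this in A.1 to A.3.

The density of $X$ is then bounded by a multiple of an isotropic normal density. Hence the density of $(l_1,\dots,l_m)$ is at most
$$K\prod_il_i^{(N-m-1)/2}e^{-l_i/K}\prod_{i<j}(l_i-l_j).$$
Since $N-m+1+2\kappa>0$, it follows that
$$E\sum_il_i^\kappa\Big(1+l_i+\sum_{j\ne i}\frac{l_i}{|l_i-l_j|}\Big)<\infty. \tag{A.1}$$
Also, each $\alpha_i$ is at most the largest eigenvalue of $A$.

Let $Q$ be an $n\times m$ matrix whose columns are an orthonormal basis of the column space of $X$. Choose it as a function of that space and such that
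$$(Q^\top A^{-1}Q)^{-1}=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m).$$
Put $Y=Q^\top X$ and $G=YY^\top$. Then $S=Y^\top Y$ and $\alpha_i=y_i^\top\Lambda y_i$, where $y_i=Q^\top u_i$ is a unit eigenvector of $G$ for $l_i$. Given the column space, the $m\times p$ matrix $Y$ has density proportional to
$$|G|^{(n-m)/2}\exp\big(-\tfrac12\mathrm{tr}\{\Lambda^{-1}Y\Sigma^{-1}Y^\top\}\big). \tag{A.2}$$
For $n\le p$ this is immediate. For $n>p$, write $X$ as its top $p\times p$ block $X_1$ stacked on $BX_1$. The Jacobian of $(X_1,B)\mapsto X$ is $|\det X_1|^{n-p}$, and $B$ parametrizes the column space. Given $B$, the matrix $Y$ is a fixed invertible matrix times $X_1$, which yields (A.2).

By (A.2), the conditional distribution of $C=\Lambda^{-1/2}G\Lambda^{-1/2}$ is invariant under orthogonal conjugation.

### A.2 Proof of Lemma 2.1

First let $v$ be $C^1$ with compact support in $\{l_1>\dots>l_m>0\}$; homogeneity is not needed in the normal case. Then $\Phi(Y)=\sum_iv_iy_iy_i^\top Y$ is $C^1$ with compact support. The gradient of the logarithm of (A.2) is $(n-m)G^{-1}Y-\Lambda^{-1}Y\Sigma^{-1}$. Integration by parts with the vector field $\Lambda\Phi$ gives, conditionally on the column space,
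$$E\,\mathrm{tr}\{\Sigma^{-1}Y^\top\Phi\}=E\Big[\mathrm{div}(\Lambda\Phi)+(n-m)\sum_i\alpha_iv_i\Big]. \tag{A.3}$$
On the left, $Y^\top\Phi=\sum_iv_il_ih_ih_i^\top$.

To compute the divergence at a point, use the basis $(y_i)$ of $\mathbb R^m$ and an orthonormal basis of $\mathbb R^p$ extending $(h_i)$. There $Y=(\mathrm{diag}(\sqrt{l_i}),\,0)$, and $\Lambda$ has diagonal entries $\alpha_i$. First order perturbation of $G$ gives
$$\begin{aligned}
d\Phi_{ii}&=v_i\,dY_{ii}+2\sum_{j\le m}\sqrt{l_il_j}\,(\partial_jv_i)\,dY_{jj},\\
d\Phi_{ij}&=\frac{l_iv_i-l_jv_j}{l_i-l_j}\,dY_{ij}+\sqrt{l_il_j}\,\frac{v_i-v_j}{l_i-l_j}\,dY_{ji}&&(j\ne i,\ j\le m),\\
d\Phi_{ij}&=v_i\,dY_{ij}&&(j>m).
\end{aligned}$$
Hence $\sum_j\partial\Phi_{ij}/\partial Y_{rj}$ vanishes for $r\ne i$, and equals $D_i(v)-(n-m)v_i$ for $r=i$. The right side of (A.3) is therefore $E\sum_i\alpha_iD_i(v)$. Averaging over the column space proves the identity for such $v$.

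Now let $v$ be regular. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $(0,1]$ and to $1$ on $[2,\infty)$, and set
$$\chi_\varepsilon(l)=\chi(l_m/\varepsilon)\,\chi\big(1/(\varepsilon l_1)\big)\prod_{j<m}\chi\big((l_j-l_{j+1})/\varepsilon\big).$$
The identity holds for $\chi_\varepsilon v$, and $D_i(\chi_\varepsilon v)=\chi_\varepsilon D_i(v)+2v_il_i\partial_i\chi_\varepsilon$. As $\varepsilon\to0$, $\chi_\varepsilon\to1$ and $\partial_i\chi_\varepsilon\to0$ pointwise. Since $x\chi'(x)$ is bounded,
$$|l_i\partial_i\chi_\varepsilon|\le K\Big(1+\sum_{j\ne i}\frac{l_i}{|l_i-l_j|}\Big)$$
uniformly in $\varepsilon$. By (A.1), dominated convergence applies to both sides. $\square$

### A.3 Proof of Lemma 2.2

We condition on the column space, so that $\Lambda$ is fixed and $\sum_i\alpha_i=\mathrm{tr}\,\Lambda$.

(i) Put $\Gamma=C^\sigma$ and $W=\sum_r\lambda_r\Gamma_{rr}$. Since $G^\sigma=\Lambda^{\sigma/2}\Gamma\Lambda^{\sigma/2}$,
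$$T=\sum_r\lambda_r^\sigma\Gamma_{rr},\qquad P:=T\sum_i\alpha_i\theta_i=\mathrm{tr}\{\Lambda G^\sigma\}=\sum_r\lambda_r^{1+\sigma}\Gamma_{rr}.$$
Condition also on the eigenvalues of $\Gamma$. By homogeneity we may assume $\mathrm{tr}\,\Gamma=1$.

Under a rotation in the $(r,q)$ coordinate plane, the derivatives of $\Gamma_{rr}$, $\Gamma_{qq}$ and $\Gamma_{rq}$ are $2\Gamma_{rq}$, $-2\Gamma_{rq}$ and $\Gamma_{qq}-\Gamma_{rr}$. By invariance, the derivative of $\Gamma_{rq}T^{-s}$ has mean zero, that is,
$$E[(\Gamma_{qq}-\Gamma_{rr})T^{-s}]=2s(\lambda_r^\sigma-\lambda_q^\sigma)\,E[\Gamma_{rq}^2T^{-s-1}].$$
Multiply by $\sigma(\lambda_r-\lambda_q)$ and sum over $r<q$. On the right, use
$$\sigma(\lambda_r-\lambda_q)(\lambda_r^\sigma-\lambda_q^\sigma)\ge0,\qquad 2s\,\Gamma_{rq}^2\le m\,\Gamma_{rr}\Gamma_{qq}.$$
The two sums which arise are
$$\sum_{r<q}(\lambda_r-\lambda_q)(\Gamma_{qq}-\Gamma_{rr})=\mathrm{tr}\,\Lambda-mW,\qquad \sum_{r<q}(\lambda_r-\lambda_q)(\lambda_r^\sigma-\lambda_q^\sigma)\Gamma_{rr}\Gamma_{qq}=P-WT.$$
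We obtain
$$\sigma E[(\mathrm{tr}\,\Lambda-mW)T^{-s}]\le\sigma E[(mP/T-mW)T^{-s}].$$
The terms in $W$ cancel, leaving $\sigma E[T^{-s}(mP/T-\mathrm{tr}\,\Lambda)]\ge0$. This is (i).

(ii) Identify $t\in\mathbb R^m$ with a diagonal matrix. Let $\Pi(t)$ be the product of the $j$ largest eigenvalues of $e^{t/2}Ce^{t/2}$. It is the largest eigenvalue of the $j$th exterior power of $C^{1/2}e^tC^{1/2}$. It is therefore a supremum of nonnegative linear combinations of the functions $\exp(t_{r_1}+\dots+t_{r_j})$, and $\log\Pi$ is convex. Hence $F(t)=E\log\{\Pi(t)/\Pi(0)\}$ is convex, and it is symmetric by the invariance of $C$.

The function $\log\Pi$ is Lipschitz, uniformly in $C$. At $t_r=\log\lambda_r$ the eigenvalues are almost surely distinct, and $\partial\log l_i/\partial t_r=y_{ir}^2$, where $y_{ir}$ is the $r$th coordinate of $y_i$. Thus $\partial F/\partial t_r=E\sum_{i\le j}y_{ir}^2$ at that point. These derivatives sum to $j$. As $F$ is convex and symmetric, they are ordered like the $\lambda_r$. Chebyshev's sum inequality gives
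$$E\sum_{i\le j}\alpha_i=\sum_r\lambda_r\frac{\partial F}{\partial t_r}\ge\frac jm\,\mathrm{tr}\,\Lambda.\qquad\square$$

### A.4 Proof of Theorem 3.1

We use the method of Blyth [1], with an integration by parts in the manner of Brown and Hwang [4]. The additional step is to let the mixing constant $V$ depend on the matrix parameter.

Put $\Omega=(V\Sigma)^{-1}$. Then $S\sim\mathcal W_p(n,\Omega^{-1})$, the target is $V\Omega$, and $V$ and $\Omega$ vary freely. For symmetric matrices write $\langle B,B'\rangle=\mathrm{tr}\{BS^kB'\}$, with norm $\|\cdot\|$. Let $g=\delta-aS^{-1}$ and $z=V\Omega-aS^{-1}$. The hypothesis reads $E_\Omega\|g-z\|^2\le E_\Omega\|z\|^2<\infty$. Hence, for all $(V,\Omega)$,
$$E_\Omega\|g\|^2\le4E_\Omega\|z\|^2,\qquad E_\Omega\|g\|^2\le2E_\Omega\langle g,z\rangle. \tag{A.4}$$

Let $d^*\Omega=|\Omega|^{-(p+1)/2}d\Omega$ and $\mathcal I[\,\cdot\,]=\int E_\Omega[\,\cdot\,]\,|\Omega|^{\kappa/p}d^*\Omega$. Under this joint measure, $\Omega$ given $S$ has the distribution $\mathcal W_p(b,S^{-1})$ with $b=n+2\kappa/p$. Our assumptions give $b\ge1$ if $p=1$, and $b\ge s+2$ if $p=2$.

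The measure $d^*\Omega$ is invariant under $\Omega\mapsto B\Omega B^\top$. Differentiating this invariance at $B=I_p$ gives, for any bounded Lipschitz function $f$ of the logarithms of the eigenvalues of $\Omega$,
$$E[f\,\Omega\mid S]=E[\,bfI_p+2\Omega\nabla f\mid S\,]\,S^{-1}. \tag{A.5}$$

*The case $p=1$.* Write $\Omega=e^x$, and put
$$f=1/\cosh(x/4),\qquad f_0=bf+2f_x\ge f/2,\qquad V=af/f_0,$$
where $f_x=df/dx$. As $V$ is bounded, $\Omega^\kappa E_\Omega\|z\|^2\le K$. So $\mathcal I[f_0\|z\|^2]$ is finite, and by (A.4) so is $\mathcal I[f_0\|g\|^2]$. By (A.5), $E[f_0z\mid S]=0$. The second inequality in (A.4) now gives $\mathcal I[f_0\|g\|^2]\le0$, so $g=0$ almost everywhere.

*The case $p=2$.* Here $s\in\{1,2\}$. Write the eigenvalues of $\Omega$ as $\omega_1=e^{x+t}$ and $\omega_2=e^{x-t}$, $t>0$, with eigenprojections $P_1$ and $P_2$. After integration over the eigenvectors, $d^*\Omega$ is a multiple of $\sinh t\,dt\,dx$. Let $P=P_2$ if $\sigma=1$ and $P=P_1$ if $\sigma=-1$. With $f_x$ and $f_t$ denoting partial derivatives,
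$$2\Omega\nabla f=f_xI_2+f_t(P_1-P_2)=(f_x+\sigma f_t)I_2-2\sigma f_tP. \tag{A.6}$$

Let $r=s+3/2$ if $\sigma=1$ and $r=8$ if $\sigma=-1$. For $0<\varepsilon<1$, define $\phi$ by $\phi(0)=1$, $\phi'/\phi=-\varepsilon$ on $(0,\varepsilon^{-2})$, and $\phi'/\phi=-r$ on $(\varepsilon^{-2},\infty)$, with $\phi$ continuous. Put
$$f=\frac{\phi(t)}{\cosh(x/4)},\qquad f_0=bf+f_x+\sigma f_t,\qquad V=\frac{af}{f_0}.$$
Since $b\ge s+2$, we have $f/4\le f_0\le Kf$, and so $0<V\le4a$. The constants $K$ do not depend on $\varepsilon$.

We first check that $J=\mathcal I[f_0\|g\|^2]$ is finite. We have $\|z\|^2\le K(\mathrm{tr}\,S^\kappa+\mathrm{tr}\,\Omega^2S^k)$. The mean of this bound is at most $K\omega_1^s$ for $k=0,1$, and at most $K\omega_1^2\omega_2^{-k}$ for $k=3,4$. Thus $|\Omega|^{\kappa/2}E_\Omega\|z\|^2$ is at most $Ke^{st}$ and $Ke^{6t}$ respectively. The choice of $r$ makes $\mathcal I[f_0\|z\|^2]$ finite, and $J<\infty$ by (A.4).

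By (A.5) and (A.6), $E[f_0z\mid S]=-2a\sigma E[f_tP\mid S]\,S^{-1}$. The distribution of $\Omega$ given $S$ is invariant under conjugation by $I_2-2h_1h_1^\top$, so $E[f_tP\mid S]$ is diagonal in the basis $(h_1,h_2)$. Therefore
$$E[f_0z\mid S]=-2a\sigma E[f_t\tilde z\mid S],\qquad \tilde z=\sum_i\xi_il_i^{-1}h_ih_i^\top,\qquad \xi_i=h_i^\top Ph_i\in[0,1].$$
From (A.4), $J\le2\mathcal I\langle g,f_0z\rangle\le4a\,\mathcal I[\,|f_t|\,\|g\|\,\|\tilde z\|\,]$. The Cauchy-Schwarz inequality then gives
$$J\le16a^2\,\mathcal I\big[f_t^2f_0^{-1}\|\tilde z\|^2\big]. \tag{A.7}$$

Because $1\le s\le2$,
$$\|\tilde z\|^2=\sum_il_i^{-\sigma s}\xi_i^2\le\Big(\sum_il_i^{-\sigma}\xi_i\Big)^s=(\mathrm{tr}\,PS^{-\sigma})^s .$$
Given $\Omega$, we have $\mathrm{tr}\,P_1S\sim\chi^2_n/\omega_1$ and $\mathrm{tr}\,P_2S^{-1}\sim\omega_2/\chi^2_{n-1}$. Also $n-1>2s$ when $\sigma=1$. In both cases, therefore, $|\Omega|^{\kappa/2}E_\Omega\|\tilde z\|^2\le Ke^{-st}$. As $e^{-st}\sinh t\le1$, (A.7) yields
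$$J\le K\int_0^\infty\frac{\phi'(t)^2}{\phi(t)}\,dt\le K\big(\varepsilon+re^{-1/\varepsilon}\big).$$
Let $\varepsilon\to0$. Then $\phi\to1$ pointwise, and Fatou's lemma gives $\mathcal I[\|g\|^2/\cosh(x/4)]=0$. Hence $g=0$ almost everywhere. $\square$
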